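# The Exponent of Distributional Learning: Lower Bounds for Tree, String and Graph Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional learners for simple context-free tree grammars of rank $r$ go through all substructures of their examples, and a tree of size $n$ can have about $n^{r+1}$ of them. We show that a cost of this order is inherent in learning with queries. Every algorithm that learns substitutable grammars of rank $r$ from membership and equivalence queries needs time $n^{r-2}/\mathrm{polylog}\,n$, even over a fixed alphabet. The bound is unconditional if the conjectures are simple context-free tree grammars, of any rank. Given pseudorandom functions in $\mathrm{NC}^1$, it also holds for prediction with membership queries, where no representation is prescribed. We obtain the same exponent for multiple context-free grammars. For congruential hyperedge replacement grammars of fixed rank that generate connected graphs, we show that polynomial-time learning is possible exactly up to logarithmic degree.

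## 1 Introduction

*Distributional learning* infers a grammar by cutting examples into a substructure and an environment and observing which of these can be recombined. For context-free string languages, Clark and Eyraud [1] used it to learn *substitutable* languages from positive data. Clark [2] used it to learn *congruential* grammars from membership and equivalence queries, in the setting of Angluin [3]. Both results were extended to multiple context-free grammars (MCFGs) [4, 5].

Kasprzik and Yoshinaka [6] brought the method to simple context-free tree grammars (SCFTGs). They expected the query learners to carry over as well, and regarded the further step to hyperedge replacement grammars (HRGs) as easy. Yoshinaka [7] later gave a uniform account of such algorithms.

All these learners enumerate the substructures of their examples, and they are polynomial only under restrictions that keep the enumeration short. For SCFTGs the degree of the polynomial is linear in the rank [6]. For MCFGs it grows with the dimension, also in the most recent work [8]. Nonlinear tree grammars have been handled by finding subclasses in which enumeration is feasible [9]. For graphs, the learner of Shoudai et al. [10] assumes a constant degree bound $\Delta$ and examines up to $n^r2^{r\Delta}$ substructures of rank $r$. This raises the question whether the restrictions are due to the technique or to the problem. A learner that may ask queries could conceivably find the few relevant cuts without trying all of them.

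We show that it cannot. Let $n$ bound the sizes of the target and of the counterexamples.

- Learning substitutable SCFTGs of rank $r\ge4$ with queries takes time $\Omega((n/\log^3n)^{r-2})$ (Theorem 1). Since time $n^{O(r)}$ suffices, the optimal exponent is $\Theta(r)$. The hard grammars belong to both classes studied in [6].
- The same lower bound holds for congruential MCFGs of dimension $r$ (Theorem 2).
- Congruential HRGs of fixed rank $r\geq 2$ that generate connected graphs are learnable in polynomial time if and only if the degree bound is $O(\log n)$ (Theorem 3).

These bounds are unconditional for learners that conjecture grammars, and hold for all predictors under a standard cryptographic assumption. Angluin and Kharitonov [11] proved cryptographic hardness for *unrestricted* context-free grammars. We know of no earlier lower bound on the exponent for the distributionally learnable classes. Our bounds do not apply to a setting in which a characteristic sample is handed to the learner.

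Several ingredients are classical. The teacher answers according to a language that is close to most targets but has no small grammar, as in the arguments of Angluin [12] and Hellerstein et al. [13]. The idea of making membership queries useless through redundancy comes from [11]. Repeating an input so that a finite-state device can read it many times goes back to Pitt and Warmuth [14]. The main new ingredient is the construction of Section 3.3, in which $r-2$ branches of a tree are compared with a further branch at secret offsets. It is arranged so that the offsets cannot be discovered one at a time.

*Organization of the paper:* Section 2 defines the grammars and the learning settings. Section 3 records the upper bounds, develops a general lower bound argument and applies it to trees, strings and graphs. Section 4 concludes with open questions.

## 2 Preliminaries

Logarithms are binary. The rank $r$ is fixed, and constant factors may depend on it. In exponents, $O(r)$ hides an absolute constant.

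### 2.1 Simple Context-Free Tree Grammars

We use the terminology of [6]. An *$m$-stub* is a tree over a ranked alphabet in which each of the variables $x_1,\dots,x_m$ labels exactly one leaf, in this order from left to right. An *$m$-environment* $e$ is a tree with exactly one occurrence $\#_m(t_1,\dots,t_m)$ of a special symbol $\#_m$. We call $t_1,\dots,t_m$ the *arguments* of $e$. The tree $e\odot s$ results from replacing this occurrence by $s[t_1,\dots,t_m]$. The *address* of a node is the sequence of child indices that leads to it from the root.

An *$r$-SCFTG* $G$ has terminals and nonterminals of rank at most $r$, a set of initial nonterminals of rank 0, and rules of the forms

$$A\to f(x_1,\dots,x_m),\qquad A\to B(x_1,\dots,x_i,C(x_{i+1},\dots,x_j),x_{j+1},\dots,x_m),$$

where $A$ has rank $m$ and $f$ is a terminal. This is the normal form of [6]. The set of terminal stubs derived from $A$ is $\mathcal L_A$, and $\mathcal L(G)$ is the union of these sets over the initial nonterminals. The *size* $|G|$ is the total number of symbols in the rules.

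**Definition 1.** Two $m$-stubs $s,s'$ are *congruent* for a language $L$ if $e\odot s\in L\iff e\odot s'\in L$ for every $m$-environment $e$.

- $L$ is *substitutable* if, for every $m$, any two $m$-stubs $s,s'$ with $e\odot s,\ e\odot s'\in L$ for some $e$ are congruent. We call $G$ substitutable if $\mathcal L(G)$ is.
- $G$ is *congruential* if the members of each $\mathcal L_A$ are pairwise congruent for $\mathcal L(G)$.
- $G$ has the *1-finite environment property* (1-FEP) if for each $A$ there is an environment $e$ with $\mathcal L_A=\{s\mid e\odot s\in\mathcal L(G)\}$.

The $r$-substitutability of [6] requires the first condition only for $m\le r$. An $r$-substitutable $r$-SCFTG without useless nonterminals is congruential. We prove the upper bound for congruential grammars, and the lower bound for grammars with all three properties.

### 2.2 Grammars for Strings and Graphs

In an *$r$-MCFG* the nonterminals derive tuples of at most $r$ strings. A rule either produces one letter, or forms a tuple by concatenating the components of two tuples, using each component once. An environment is a string with one hole for each component.

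Graphs are directed and edge-labelled, and their size is the number of edges. In an *$r$-HRG* a nonterminal of rank $m\le r$ derives graphs without isolated vertices that have $m$ distinct numbered vertices, called *sources*. A rule either produces a single edge or has the form $A\to\omega(B,C)$. The *pattern* $\omega$ identifies some sources of the first operand with distinct sources of the second, and selects the new sources among the old ones. Initial nonterminals have rank 0. An environment is any graph with $m$ sources, and $e\odot s$ glues corresponding sources together.

We call stubs, tuples and graphs with sources *pieces*. The *rank* of a piece is its number of variables, components or sources. Congruential grammars are defined as above in all three cases.

### 2.3 Learning Settings

A *learner* is given a bound $n$ on the size of the target grammar. It may ask whether an object belongs to the target language $L$. It may also conjecture a grammar $H$, and is then told either that $\mathcal L(H)=L$ or an object on which the two languages differ.

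For trees, $H$ may be any SCFTG, with unrestricted rank and with arbitrary stubs as right-hand sides. For strings and graphs, $H$ may have any rank up to a constant $\rho$, which the designer of the learner is free to choose.

Learners may be randomized. A learner *works in time $\tau(n)$* if the following holds for every target and every teacher: with probability at least $2/3$, within $\tau(n)$ steps it either makes a correct conjecture or receives a counterexample larger than $n$. This is implied by the usual definition [3], so our lower bounds apply to that definition too.

A *predictor* [11] is given $n$, membership queries, and labelled examples from an unknown distribution on objects of size at most $n$. At the end it receives a fresh object from that distribution. Without further queries it must classify this object correctly with probability at least $2/3$. Every PAC learner with membership queries yields a predictor, whatever its hypotheses are, once the time for evaluating the final hypothesis is counted.

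For predictors we use the following assumption. It follows, for example, from the decisional Diffie–Hellman assumption against polynomial-size circuits [15].

**Assumption PRF.** There are keyed functions $F:\{0,1\}^\lambda\to\{0,1\}$, computed by Boolean circuits of fan-in two and depth $O(\log\lambda)$, such that no family of polynomial-size oracle circuits distinguishes $F$ with a random key from a random function with non-negligible advantage.

We also need Barrington's theorem [16]. For a circuit of fan-in two and depth $d$ there are $u=2^{O(d)}$ input positions $i_1,\dots,i_u$ and maps $\gamma_1,\dots,\gamma_u$ from $\{0,1\}$ to the symmetric group $S_5$ such that the circuit accepts $a$ if and only if $\gamma_1(a_{i_1})\cdots\gamma_u(a_{i_u})=1$.

## 3 The Complexity of Distributional Learning

### 3.1 Learning by Enumeration of Substructures

We first record what enumeration achieves for trees and graphs. The learner is a variant of Clark's [2], and the counting of graph pieces is that of [17, 10]. We include it to have upper bounds in exactly our setting.

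Suppose that the target is congruential. In the graph case, suppose also that it generates only connected graphs of degree at most a given $\Delta$.

A tree of size $n$ contains $O(n^{r+1})$ occurrences of stubs of rank at most $r$. In a connected graph, an occurrence of a piece of positive rank is determined by its sources and by the edges at the sources that it contains. So there are $O(n^r2^{r\Delta})$ occurrences. In both cases one can parse in time polynomial in the size of the grammar and the number of occurrences, by computing for each occurrence, in order of size, the nonterminals that derive it.

Negative counterexamples must be parsable too, so we keep the conjectures within the class of connected graphs of degree at most $\Delta$. Call a graph piece *admissible* if its degree is at most $\Delta$ and either every component contains a source, or the piece has rank 0 and is connected. Its *profile* records the degrees of the sources and which sources are connected with each other. All pieces of positive examples are admissible. For admissible $s_1,s_2$, their profiles determine both the profile of $\omega(s_1,s_2)$ and whether it is admissible.

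For trees, every stub other than $x_1$ is admissible and its profile is its rank. A pattern $\omega$ plugs the second operand into a specified variable of the first.

Given a set $S$ of admissible pieces and a set $B$ of banned rules, the grammar $H(S,B)$ has a nonterminal $[\![s]\!]$ for each $s\in S$. This nonterminal is initial if $s$ has rank 0 and $s\in L$. The rules are all those outside $B$ of the forms

- $[\![s]\!]\to u$, where $u\in S$ consists of one symbol or edge and has the profile of $s$;
- $[\![s]\!]\to\omega([\![s_1]\!],[\![s_2]\!])$, where $\omega(s_1,s_2)$ is admissible and has the profile of $s$.

By induction, $[\![s]\!]$ derives only admissible pieces with the profile of $s$. The *value* of a sentential form is obtained by replacing each $[\![s]\!]$ by $s$.

**Algorithm 1.** Learning congruential $r$-SCFTGs and $r$-HRGs

1. Let $S:=\varnothing$ and $B:=\varnothing$.
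2. Conjecture $H(S,B)$. Halt if it is correct, and otherwise let $t$ be the counterexample.
3. If $t\in L$, add to $S$ all occurrences in $t$ of admissible pieces of rank at most $r$.
4. If $t\notin L$, compute a derivation of $t$. By membership queries, find a step at which the value passes from $L$ to its complement. Add the rule of that step to $B$.
5. Return to step 2.

**Proposition 1.** *Algorithm 1 learns congruential $r$-SCFTGs in time $n^{O(r)}$. It learns congruential $r$-HRGs of connected graphs of degree at most $\Delta$ in time $(n2^\Delta)^{O(r)}$.*

*Proof.* The derivation in step 4 starts with a value in $L$ and ends outside $L$, so the required step exists. The two sides of the banned rule have non-congruent values.

Fix a target derivation for each positive counterexample, and annotate each nonterminal occurrence with the profile of the piece it derives. For an annotated nonterminal $A$, let $s_A$ be the first piece so derived. Once an annotated rule $A\to\omega(A_1,A_2)$ has occurred, the rule $[\![s_A]\!]\to\omega([\![s_{A_1}]\!],[\![s_{A_2}]\!])$ is available. It is never banned, because the values of both sides lie in $\mathcal L_A$. The same holds for terminal rules, and $[\![s_A]\!]$ is initial if $A$ is.

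Hence each positive counterexample uses a new annotated rule. Putting $\Delta=0$ for trees, there are $O(n(\Delta+1)^{2r})$ such rules, so $|S|\le(n2^\Delta)^{O(r)}$. Each negative counterexample bans a new rule, of which there are $O(|S|^3)$. A derivation of $t$ has fewer than $2|t|$ steps, so each round takes time $(n2^\Delta)^{O(r)}$. □

### 3.2 Hidden Partitions

Our hard languages require certain positions of an object to carry equal bits. The examples shown to the learner satisfy many more equalities than are required, and so conceal the required ones.

**Definition 2.** A *design* consists of

- a finite set of *cells*, partitioned into $g$ *columns*;
- a random partition $\sigma$ of the cells into *classes*, each contained in a column;
- a sequence of $Mg$ distinct *test cells*, made up of $M$ consecutive *test rows* with one cell from each column.

A *labelling* $z$ assigns a bit to each cell. It *respects* $\sigma$ if it is constant on every class, and it is *uniform* if it is constant on every column. The design is *$T$-hiding* if each non-uniform labelling respects $\sigma$ with probability at most $1/T$.

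We write $\bar a$ for the uniform labelling with column values $a\in\{0,1\}^g$. A *test* $\gamma$ gives a map $\gamma_c:\{0,1\}\to S_5$ for each test cell $c$. A labelling $z$ *passes* it if the product of the $\gamma_c(z(c))$, taken in order, is 1. Let $R(\sigma,\gamma)$ be the set of labellings that respect $\sigma$ and pass $\gamma$.

**Lemma 1.** *Let $Y$ be a set of cells in which the test cells are consecutive. Let $z,z_1,z_2\in R(\sigma,\gamma)$, where $z_1$ agrees with $z$ outside $Y$ and $z_2$ agrees with $z$ on $Y$. Then the labelling that equals $z_1$ on $Y$ and $z_2$ elsewhere is in $R(\sigma,\gamma)$.*

*Proof.* This labelling is $z+z_1+z_2$ modulo 2, so it respects $\sigma$. Split each test product into the factors before, inside and after $Y$. The products for $z,z_1,z_2$ have the forms $\alpha\beta\delta$, $\alpha\beta_1\delta$ and $\alpha_2\beta\delta_2$, and all equal 1. Thus $\beta_1=\beta$, and $\alpha_2\beta_1\delta_2=1$. □

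We encode labellings over the alphabet $\{0,1,\mathsf a,\mathsf b,f_0,f_1,f_2\}$. Give the cells distinct words $w_c\in\{\mathsf a,\mathsf b\}^*$ of a common length, logarithmic in the number of cells. The *tag* of a cell $c$ with bit $v$ is a path that spells $v\,w_c\,f_k$. Its first symbol is its *value symbol*, and the rest is its *name*.

In trees, $f_k$ has rank $k$ and is followed by the tags of the $k$ children of $c$, while the other symbols have rank 1. In strings a tag is a factor, and in graphs it is a directed path of edges. In both of these cases we use only $f_1$.

In each application the encoding $\langle z\rangle$ joins the tags in a fixed tree or sequence, which does not depend on $z$, $\sigma$ or $\gamma$. The tags of the test cells follow one another along a path. Each name occurs exactly once, and encodings can be recognized and decoded in polynomial time. We put

$$L(\sigma,\gamma)=\{\langle z\rangle\mid z\in R(\sigma,\gamma)\},\qquad K=\{\langle\bar a\rangle\mid a\in\{0,1\}^g\}.$$

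The next lemma uses the familiar method of choosing a balanced nonterminal (see, e.g., [18]). Let $\kappa=2$ for trees, and $\kappa=2\rho$ for strings and graphs.

**Lemma 2.** *Suppose that $M\ge3(\kappa+1)$ and that encodings have size at most $n/2$. If a conjecture $H$ agrees with $K$ on all objects of size at most $n$, then $|H|\ge2^g$.*

*Proof.* We may assume that each right-hand side has at most two terminal or nonterminal symbols and that there are at most $|H|$ nonterminals. For trees this is achieved by splitting right-hand sides, which may raise the rank. For strings and graphs it holds by definition.

Fix $a$ and a derivation tree of $\langle\bar a\rangle$. Mark one symbol in each of the first $3(\kappa+1)$ test rows. Choose a lowest node of the derivation tree that derives more than $\kappa+1$ marks. It carries a nonterminal $A_a$ and derives at most $2(\kappa+1)$ marks. This gives a decomposition $\langle\bar a\rangle=e_a\odot s_a$ with at least $\kappa+1$ marks on each side.

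The decomposition cuts the path of test cells in at most $\kappa$ places. For trees this holds whatever the rank is, since a stub meets a path in an interval. Hence $e_a$ and $s_a$ each contain an entire uncut test row.

If $A_a=A_{a'}$, then $H$ generates $e_a\odot s_{a'}$. This object has size at most $n$, so it belongs to $K$. It has one test row that spells $a$ and one that spells $a'$, and therefore $a=a'$. So there are at least $2^g$ nonterminals. □

**Lemma 3.** *Fix $\varepsilon>0$, and let $\mathcal G_n$ be a class of grammars of size at most $n$. Suppose that for every large $n$ there is a $T$-hiding design such that*

- *$T\le2^g\le n^{1/\varepsilon}$ and $M\ge n^\varepsilon$,*
- *encodings have size at most $n/2$, and*
- *every $L(\sigma,\gamma)$ has a grammar in $\mathcal G_n$.*

*Then every learner for these classes needs time at least $T/2$ for all large $n$. Under Assumption PRF, every predictor needs time at least $T/20$ for all large $n$.*

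*Proof.* Suppose that a learner works in time $\tau<T/2$. Take the test whose maps are all constantly 1, and write $L_\sigma$ for the resulting target. Then $K\subseteq L_\sigma$, and any fixed object outside $K$ lies in $L_\sigma$ with probability at most $1/T$.

Run the learner for $\tau$ steps, answering all queries as though the target were $K$. Every conjecture has size less than $2^g$, so by Lemma 2 we can always return a counterexample of size at most $n$. This run is independent of $\sigma$, and it involves at most $\tau$ queried objects and counterexamples. With probability greater than $1/2$, none of them lies in $L_\sigma\setminus K$. In that event all answers are truthful for $L_\sigma$.

By averaging, there is a fixed $\sigma$ for which this event has probability greater than $1/2$ over the learner's coins. Consider the teacher for $L_\sigma$ that gives the above answers whenever they are truthful. With probability greater than $1/2$, the learner neither succeeds nor receives a counterexample larger than $n$ within $\tau$ steps. This is a contradiction.

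Now suppose that a predictor works in time $\tau<T/20$ for infinitely many $n$. Choose a constant $c$ such that Barrington's theorem gives products of length at most $\lambda^c$ for the functions $F$. Put $\lambda=\lfloor M^{1/c}\rfloor$. Then $n$ and $T$ are polynomially bounded in $\lambda$, and $g\le\lambda$ for large $n$.

For each key there is a test $\gamma$ that $\bar a$ passes if and only if $F(a0^{\lambda-g})=1$. To obtain it, devote one test row to each factor of Barrington's product. Put the factor at the column that it reads, or use a constant map if it reads one of the fixed zeros. Let all remaining maps be constantly 1.

Given an oracle $\varphi:\{0,1\}^\lambda\to\{0,1\}$, we simulate the predictor for $\tau$ steps. The examples and the final object are $\langle\bar a\rangle$ for independent uniformly random $a$. In examples and queries we label $\langle\bar a\rangle$ by $\varphi(a0^{\lambda-g})$, and all other objects by 0. We accept if the prediction is correct. This takes a circuit of size polynomial in $\lambda$, which needs to know neither $\sigma$ nor $\gamma$.

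If $\varphi=F$, the simulation is a faithful run on the target $L(\sigma,\gamma)$, for a random $\sigma$, except with probability at most $\tau/T$. So we accept with probability at least $2/3-1/20$. If $\varphi$ is random, the final object is new except with probability at most $\tau/2^g$. So we accept with probability at most $1/2+1/20$. The advantage is at least $1/15$ for infinitely many $\lambda$, contrary to the assumption. □

### 3.3 Substitutable Simple Context-Free Tree Languages

Let $r\ge4$ and $\ell=r-2$. We construct an $N^\ell$-hiding design whose size is almost linear in $N$. It consists of an array of cells together with *tapes* that copy stretches of the array, starting at secret rows.

*Example 1.* Suppose that a tape copies five rows of a column, starting at a secret row $h\in\{2,3,4\}$. If rows $0,\dots,8$ of the column read $000000000$, the tape reads $00000$ whatever $h$ is. If they read $000000111$, the tape must read $00001$, $00011$ or $00111$, according to $h$. So whoever changes a value within a column has to know the shift of every tape that covers the change.

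The difficulty lies at the two ends of the array. There only few tapes cover a row, so a learner could determine the shifts one after another. The grammar can protect one column there by remembering its bit, but it cannot afford to remember all $g$ bits. We therefore let the columns enter one at a time. The grammar protects each new column until enough tapes have taken it over, and the columns leave in the same way.

**The design.** For $N\ge2$ put

$$g=\lceil\ell\log N\rceil,\qquad M=N,\qquad D=2(\ell+1)N,\qquad J=2gD+M.$$

For $0\le i<g$, column $i$ has a *spine cell* $(j,i)$ in each row $j$ of its *range* $[iD,\,J-iD)$. The first $D$ rows and the last $D$ rows of the range are the two *guard intervals* of the column. All $2g$ guard intervals are pairwise disjoint. The test rows are the rows $gD,\dots,gD+M-1$ of the spine.

There is a tape for each integer $p\ge0$ with $2pN+D\le J$. Its *span* is the interval $[2pN,\,2pN+D)$. It *carries* those columns whose range contains its span. In particular it carries column 0. For each column $i$ that it carries, tape $p$ has cells $(p;u,i)$ with $0\le u<(2\ell+1)N$, and these belong to column $i$.

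The partition $\sigma$ is given by independent uniform shifts $h_p\in\{0,\dots,N-1\}$. It is the finest partition in which

- each tape cell $(p;u,i)$ is in the class of the spine cell $(2pN+h_p+u,\ i)$, which it is said to *copy*, and
- the spine cells of a column within one of its guard intervals are in one class.

The rows copied by a tape lie in its span, and each row lies in at most $\ell+1$ spans. Hence there are at most $(\ell+2)gJ=O(N\log^2N)$ cells.

**Lemma 4.** *The design is $N^\ell$-hiding, and every class has at least three cells.*

*Proof.* Call a pair $(j,i),(j+1,i)$ of spine cells *unguarded* if it does not lie within a guard interval of column $i$. This means that $(i+1)D-1\le j<J-(i+1)D$.

Tape $p$ copies both rows $j$ and $j+1$ for every value of its shift if

$$2pN+N-1\ \le\ j\ <\ 2pN+N-1+2\ell N. \tag{1}$$

For each $j$, exactly $\ell$ integers $p$ satisfy (1). For such a $p$, the interval $[2pN,2pN+D)$ contains $j$ and $j+1$, so it is contained in $[j+2-D,\ j+D-1]$. If the pair is unguarded, this interval lies in the range of column $i$. Thus all $\ell$ tapes exist and carry column $i$.

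It follows that a spine cell outside the guard intervals of its column has at least $\ell\ge2$ copies. The other spine cells lie in classes of size at least $D$. Since every class contains a spine cell, the second claim follows.

Let $z$ be non-uniform, and suppose that it respects some possible $\sigma$. Every tape cell copies a spine cell of the same column, so $z(j,i)\ne z(j+1,i)$ for some pair of spine cells. Choose such a pair with $j$ least. This choice depends only on $z$, and the pair is unguarded.

Consider any of the $\ell$ tapes $p$ satisfying (1). Whenever $z$ respects $\sigma$, the least $u$ for which $z$ differs on rows $u$ and $u+1$ of this tape is $j-2pN-h_p$. So $z$ determines $h_p$. These $\ell$ shifts all take the required values with probability $N^{-\ell}$. □

**The trees.** Arrange the spine cells in a downward path, row by row and within each row by column. Arrange the cells of each tape in a path in the same way. Attach tape $p$ as an additional, left child of the spine cell $(2pN,0)$. The tree $\langle z\rangle$ results from replacing every cell by its tag, and it has size $O(N\log^3N)$.

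**Lemma 5.** *Every language $L=L(\sigma,\gamma)$ is substitutable.*

*Proof.* Let $e\odot s=\langle z\rangle$ and $e\odot s'=\langle z_1\rangle$ be in $L$. Let $Y$ be the set of cells whose value symbol in $\langle z\rangle$ is supplied by $s$.

Each value symbol supplied by $e$ has the same address in both trees. This is clear outside the arguments of $e$. An argument that contains a value symbol also contains the name below it, and this name fixes the address of the argument. Hence $z_1$ agrees with $z$ outside $Y$.

Call the occurrence of $s$ *small* if it contains no complete name or lies within one tag. We claim:

$$\text{if the occurrence of } s \text{ is small, then } s'=s. \tag{2}$$

A stub without a complete name cannot contain two value symbols one above the other, nor two binary symbols. So a small occurrence has $|Y|\le2$. Both $z$ and $z_1$ respect $\sigma$ and every class has at least three cells, so $z_1=z$.

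Thus $s$ and $s'$ start at the same address of the same tree. If every argument of $e$ contains a value symbol, their variables are also at the same addresses, and $s'=s$. Otherwise some variable of $s$ lies within the last tag of a tape or of the spine. Being small, $s$ then starts within the last two tags of that path. The subtree at this address does not branch, so $s$ and $s'$ both arise from it by removing the single argument of $e$. This proves (2).

Now let also $e'\odot s=\langle z_2\rangle\in L$. By symmetry it suffices to show that $e'\odot s'\in L$. By (2) we may assume that $s$ contains a complete name. Then $s$ has the same address in $\langle z\rangle$ and $\langle z_2\rangle$. Consequently $z_2$ agrees with $z$ on $Y$, and $e'$ differs from $e$ only in value symbols.

It follows that $e'\odot s'$ encodes the labelling that equals $z_1$ on $Y$ and $z_2$ elsewhere. The stub $s$ meets the spine in an interval, so Lemma 1 applies. □

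**Lemma 6.** *Every language $L=L(\sigma,\gamma)$ is generated by an $r$-SCFTG of size $O(N\log^3N)$ that is congruential and has the 1-FEP.*

*Proof.* Order the cells by following the spine and inserting after each spine cell the tape cells that copy it. In this *reading order* every cell comes after its parent. So the tags of each initial segment form a stub.

While row $j$ is being read, this stub has at most one variable on the spine and one on each tape whose span contains $j$. Earlier tapes are finished, and later ones are not yet attached. Hence its rank is at most $\ell+2=r$.

A deterministic automaton with one layer of states for each cell can check $R(\sigma,\gamma)$ in this order. It remembers the last spine bit, the bit of the current guard interval and the partial test product. This takes at most $2\cdot2\cdot120$ states per layer. Delete useless states, and merge states of a layer that have the same accepted continuations.

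For each tag that is used, introduce nonterminals that build it symbol by symbol, each deriving a single stub. For each state after the initial one, introduce a nonterminal that derives the stubs leading to that state. A transition gives a rule that plugs the nonterminal for the next tag into the appropriate variable. Transitions from the initial state reuse the right-hand side for the first tag. The nonterminal of the accepting state is initial. This grammar generates $L$ and has size $O(N\log^3N)$. It is congruential by Lemma 5.

For a nonterminal that derives a single stub, take the environment of any occurrence of that stub within a tag of a tree of $L$. By (2), this environment witnesses the 1-FEP.

For the nonterminal $A$ of a state, take $s\in\mathcal L_A$, and let $e$ be the environment formed by an accepted continuation. Clearly $e\odot\mathcal L_A\subseteq L$. Conversely, let $e\odot s'\in L$. Each argument of $e$ contains a complete tag, so $s'$ consists of tags of the same cells as $s$. By Lemma 5 it has the same accepted continuations. It therefore leads to the same state, and $s'\in\mathcal L_A$. □

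**Theorem 1.** *Let $r\ge4$. Every learner for substitutable $r$-SCFTGs needs time*

$$\Omega\big((n/\log^3n)^{r-2}\big),$$

*even if the targets have the 1-FEP and generate finite languages over a fixed alphabet of seven symbols. Under Assumption PRF, the same bound holds for every predictor.*

*Proof.* Choose $N=\lfloor n/(c\log^3n)\rfloor$ with a sufficiently large constant $c$. By Lemmas 4 to 6, Lemma 3 applies with $T=N^{r-2}$. □

Together with Proposition 1, this shows that the optimal exponent for learning substitutable, $r$-substitutable or congruential $r$-SCFTGs is $\Theta(r)$. In particular, no learner works in time $f(r)\,n^{o(r)}$, for any function $f$.

### 3.4 Multiple Context-Free Grammars

Congruential $r$-MCFGs are learnable in polynomial time for each fixed $r$ [5]. The same design bounds the exponent from below.

**Theorem 2.** *Let $r\ge4$. Every learner for congruential $r$-MCFGs needs time $\Omega((n/\log^3n)^{r-2})$, even over a fixed alphabet. Under Assumption PRF, so does every predictor.*

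*Proof.* Let $\langle z\rangle$ be the concatenation of the tags of the spine, followed by those of tapes $0,1,2,\dots$.

An initial segment of the reading order consists of a prefix of the spine, all tapes up to some index, and prefixes of at most $\ell+1$ subsequent tapes. The finished tapes and the first of these prefixes form one interval. So the segment occupies at most $\ell+2=r$ intervals of the string. The construction of Lemma 6 therefore gives an $r$-MCFG of size $O(N\log^3N)$. In it, a transition extends a component by a tag, starts a new component, or joins two components.

This grammar is congruential. Two tuples derived from the nonterminal of a state consist of whole tags and differ only in value symbols. If one of them occurs in some $\langle z\rangle\in L(\sigma,\gamma)$, its names force it to occupy the tags of its own cells. Replacing it by the other tuple relabels an initial segment of the reading order without changing the state reached. All remaining nonterminals derive a single tuple.

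Now apply Lemma 3 as before. □

### 3.5 Hyperedge Replacement Grammars

For graphs, rank 2 already suffices for hardness, because a secret can be hidden in the way the edges at one vertex are divided.

**Lemma 7.** *Fix $k\ge1$, and consider congruential 2-HRGs of size at most $n$ that generate directed trees of degree at most $k^2\log n$ over a fixed alphabet. For all large $n$, every learner for them needs time at least $n^{k/4}$. Under Assumption PRF, so does every predictor.*

*Proof.* Put $b=\lfloor(\log n)/3\rfloor$, $q=2^b$, $g=kb$ and $M=q$. Divide the $g$ columns into blocks $0,\dots,k-1$ of $b$ columns each. A *word* of block $\beta$ is a sequence of $b$ cells, one from each column of that block.

For $1\le j\le kM$ and each block $\beta$ there is an *anchor word* $(j,\beta)$. If $j<kM$, there are also $g$ *shared words* for $(j,\beta)$. Each shared word is assigned independently and uniformly to one of the anchors $(j,\beta)$ and $(j+1,\beta)$. An anchor and the words assigned to it form a *group*. The cells of one group in one column form a class of $\sigma$.

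This design is $2^g$-hiding. A non-uniform labelling that respects some possible $\sigma$ must differ on two consecutive anchors of a block. It then determines the assignment of all $g$ words shared between them.

The graph $\langle z\rangle$ has distinguished vertices $v_0,\dots,v_{kM}$, and each word becomes a directed path of $b$ tags. The anchor $(j,\ (j-1)\bmod k)$ runs from $v_{j-1}$ to $v_j$. The cells of these anchors are the test cells, with $k$ consecutive anchors forming a test row. Every other word with index $j$ hangs from $v_j$. The result is a directed tree of degree at most

$$k(g+1)+1\le3k^2b\le k^2\log n.$$

A grammar for $L(\sigma,\gamma)$ adds one word at a time. For $j=1,2,\dots$ it treats the $k$ groups with index $j$ in turn, starting each group with its anchor. It begins with the group whose anchor runs from $v_{j-1}$ to $v_j$. All words of these groups are attached to $v_{j-1}$ or $v_j$, so these two vertices suffice as sources. The last rule drops both sources.

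A nonterminal records the position in this order, the partial test product and, while a group is being read, the $b$ bits of its anchor. The last nonterminal with product 1 is initial. Each of the $q$ labellings of a word is built by its own nonterminals of rank 2, at cost $O(b^2)$. There are $O(qb)$ words. So the grammar has size $O(q^2b^3)$ and the encodings have size $O(qb^3)$, both at most $n/2$ for large $n$.

The grammar is congruential for the reason given in Theorem 2. Each nonterminal derives either a single piece, or pieces made of whole tags that differ only in value symbols and have the same accepted continuations.

Lemma 3 applies with $T=q^k\ge(n/8)^{k/3}$, which exceeds $20n^{k/4}$ for large $n$. □

**Theorem 3.** *Let $r\ge2$ and $\Delta:\mathbb N\to\mathbb N$. Consider congruential $r$-HRGs of size at most $n$ that generate connected graphs of degree at most $\Delta(n)$. They have a polynomial-time learner if and only if $\Delta(n)=O(\log n)$. If $\Delta(n)\ne O(\log n)$ and Assumption PRF holds, they have no polynomial-time predictor either.*

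*Proof.* If $\Delta(n)=O(\log n)$, use Proposition 1. Otherwise, for every $k$ there are infinitely many $n$ with $\Delta(n)\ge k^2\log n$. By Lemma 7, the time needed is at least $n^{k/4}$ for all large such $n$. Since $k$ is arbitrary, no polynomial bound holds. □

## 4 Conclusion

When the teacher is not helpful, the exponents of distributional learners cannot be improved beyond a constant factor. For tree grammars of rank $r$, the exponent is at least $r-2$, which is within three of the exponent for merely listing the stubs of an example. For graph grammars, the extension suggested in [6] retains polynomial-time learning with queries up to logarithmic degree and no further.

Three questions remain open. The first is the leading constant of the optimal exponent: is there a learner that works in time $n^{r+O(1)}$? The second is the exact dependence on the degree, since at degree $k^2\log n$ our bounds place the exponent between $\Omega(k)$ and $O(k^2)$. The third is whether the exponent must also grow with the rank when a characteristic sample is supplied. Our construction does not decide this, because a well-chosen positive example reveals the secret shifts.
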